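\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Finding Bursts of Positives in Any Graph via Nonadaptive Semiquantitative Group Testing with Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infections spread along contacts, so positives tend to form connected clusters in a contact graph. The number of nonadaptive tests needed to identify such a cluster with zero error is well understood when the graph is a path. We determine it for every graph, up to polylogarithmic factors. Suppose that at most $\ell$ of the $n$ vertices are positive, that they form at most $b$ connected components, and that a test reports its number of positives capped at a saturation level $s$. We show that the optimal number of tests lies between $\Omega((K+H)/\log\ell)$ and $O((K+H)\log n\log^2\ell)$. Here $H$ is the logarithm of the number of possible sets of positives, and $K$ is a measure of volume growth that can be computed in polynomial time. For one cluster in a grid of fixed dimension $d\geq2$ and side at least $\ell$, we obtain the exact order, $\Theta((\ell/s)^2+\ell/\log\ell+\log n)$. Thus the dependence on $\ell/s$, which is linear on a path, is already quadratic in the plane.
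\end{abstract}

\section{Introduction}

In group testing (GT), one identifies the positive members of a population by testing pools of samples~\cite{dorfman,survey}. A scheme is \emph{nonadaptive} if all pools are fixed in advance. When any set of at most $\ell$ out of $n$ subjects may be positive, zero-error nonadaptive identification is possible with $O(\ell^2\log n)$ tests~\cite{PR} and requires $\Omega(\min\{n,\ell^2\log n/\log\ell\})$ tests~\cite{DR}.

Colbourn~\cite{colbourn} found that the quadratic dependence on $\ell$ disappears if the positives form a \emph{burst} of consecutive subjects: the optimal number of tests is then $\Theta(\ell+\log n)$. Later papers refined his designs~\cite{MJ,BCN} and allowed several bursts~\cite{blocks}.

Assays such as quantitative PCR report more than one bit per pool, and semiquantitative GT (SQGT)~\cite{EM} models them by quantizing the number of positives. In its \emph{saturation model}~\cite{CGM}, that number is reported exactly up to a level $s$, so that $s=1$ is classical GT. Li, Gabrys, Sima, Shomorony and Milenkovic~\cite{LGSSM} brought bursts and SQGT together. Among other results, they proved that a burst of length at most $\ell$ takes $\Theta(\ell/s+\log n)$ tests in the saturation model. Their paper is our starting point.

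The reason for studying bursts is that infected subjects are close to one another. However, contacts in a building or a city do not form a line. It is therefore natural to let a burst be any connected set of vertices in a known graph, and to ask on which graphs the savings of~\cite{colbourn,LGSSM} survive. The closest general result that we know is due to Gonen, Langberg and Sprintson~\cite{GLS} (see also~\cite{DeBonis}). It states that any family of $2^H$ sets of size at most $\ell$ can be identified with $O(\ell H)$ classical tests, which is a factor of $\ell$ above the counting bound. Graph-based infection models have also been studied through probabilistic priors and graph-aware algorithms~\cite{AU,Nikpey,LSS,RS,LCZ}. Our problem differs from graph-constrained GT~\cite{CKMS}, where the graph restricts the pools, and from the search for a defective subgraph~\cite{Kameli}, where tests detect edges.

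We allow at most $\ell$ positives in at most $b$ connected components, and write $m^*$ for the optimal number of nonadaptive tests in the saturation model. Our contributions are the following.
\begin{enumerate}
\item A characterization of $m^*$ for every graph and all $\ell,b,s$, within a factor $O(\log n\log^3\ell)$. It is the sum of the counting term $H$ and one geometric parameter $K$, the \emph{core number} of Definition~\ref{def:K}.
\item For $s=1$, a deterministic polynomial-time construction, with polynomial-time decoding, that is within a factor $O(\log n\log^2\ell)$ of optimal on every graph.
\item Bounds that match up to a constant factor for one burst ($b=1$) in a grid of fixed dimension $d\geq2$ and side at least $\ell$:
\[
m^*=\Theta\big((\ell/s)^2+\ell/\log\ell+\log n\big).
\]
\end{enumerate}

These results show that two is the critical dimension. If all balls of radius $\rho\leq\ell$ have about $\rho^\alpha$ vertices and $n\geq\ell^2$, then one burst takes $\ell^{\min\{\alpha,2\}}$ classical tests, up to polylogarithmic factors. In the plane, connectivity therefore no longer removes the quadratic cost. On the other hand, a high saturation level is worth more in the plane than on a path, since it divides that cost by $s^2$. We treat other threshold patterns only when they are comparable to saturation (Remark~\ref{rem:thresholds}). For $s>1$ our schemes are obtained by random choice, and we do not claim efficient decoding.

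Section~\ref{sec:form} defines the problem and the core number. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:main} states the main results and gives the constructions.

\section{Problem Formulation}\label{sec:form}

Let $G=(V,E)$ be a graph on $n$ vertices, not necessarily connected, with shortest-path distance $\dist$. The parameters are integers with $2\leq\ell\leq n$ and $1\leq b,s\leq\ell$, and we put $L=\ell/s$. We write $\log$ for $\log_2$. Implied constants are absolute unless stated otherwise.

\underline{Bursts}: A burst is a set $S\subseteq V$, possibly empty, such that $|S|\leq\ell$ and $G[S]$ has at most $b$ components. We let $H$ be the logarithm of the number of bursts. Every singleton is a burst, so $H\geq\log n$.

\underline{SQGT measurements}: A test is an arbitrary set $T\subseteq V$. Its outcome on $S$ is $\min\{|T\cap S|,s\}$.

\underline{Correct identification}: A collection of tests \emph{identifies} a family of sets if any two members of the family have different outcomes on some test. The least number of tests that identifies the family of bursts is $m^*$. For a path and $b=1$, this is the bounded-length problem of~\cite{LGSSM} with the empty burst added.

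To define the core number, let
\begin{align*}
\delta(x,y)&=\min\{\dist(x,y),\ell/b\},\\
B(x,\rho)&=\{y\in V:\delta(x,y)<\rho\},\\
\psi(\rho)&=\min\{(\rho/L)^2,\rho/L\}.
\end{align*}
Thus $B(x,\rho)$ is the usual open ball if $\rho\leq\ell/b$, and is all of $V$ otherwise.

\begin{definition}\label{def:K}
The \emph{core number} is
\[
K=\max_{\emptyset\neq A\subseteq V}\ \min_{x\in A}\ \min_{\rho\in\{1,\dots,\ell\}}\frac{|A\cap B(x,\rho)|}{\psi(\rho)}.
\]
\end{definition}

For $s=b=1$, it is the largest number for which some set $A$ has at least $K(\rho/\ell)^2$ points in every ball of radius $\rho\leq\ell$ centered in $A$. Taking $\rho=1$ shows that always $K\leq L^2$. The core number can be found by the peeling procedure used for the degeneracy of a graph~\cite{MB}.

\begin{fact}\label{fact:peel}
Let $A_1=V$. For $j=1,\dots,n$, choose $x_j\in A_j$ and $\rho_j\in\{1,\dots,\ell\}$ to minimize
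\[
\kappa_j=|A_j\cap B(x_j,\rho_j)|/\psi(\rho_j),
\]
and let $A_{j+1}=A_j\setminus\{x_j\}$. Then $K=\max_j\kappa_j$.
\end{fact}

Indeed, $\kappa_j\leq K$ by definition. If $A$ attains $K$ and $x_j$ is the first of its elements to be removed, then $A\subseteq A_j$, and so $\kappa_j\geq K$.

\begin{example}\label{ex:growth}
Let $n\geq\ell^2$ and $\alpha\geq1$. Suppose that for all $x$ and all $\rho\in\{1,\dots,\ell\}$, the number of $y$ with $\dist(x,y)<\rho$ lies between $c_1\rho^\alpha$ and $c_2\rho^\alpha$. For $A=V$, radii above $\ell/b$ give ratios of at least $n/s\geq L^2$. Hence $K$ has the order of $\min_{\rho\leq\ell/b}\rho^\alpha/\psi(\rho)$. This ratio equals $L^2\rho^{\alpha-2}$ for $\rho\leq L$ and is nondecreasing afterwards. With constants depending on $c_1,c_2,\alpha$, we obtain
\[
K=\begin{cases}
\Theta\big(L^2(\max\{s,b\}/\ell)^{2-\alpha}\big),&\alpha\leq2,\\
\Theta(L^2),&\alpha\geq2.
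\end{cases}
\]
For $b=1$ this is $\Theta((\ell/s)^{\min\{\alpha,2\}})$.
\end{example}

\begin{example}
The best $A$ may be a small part of the graph. Let $s=b=1$, and join $k\leq\ell^2$ paths of length $\ell$ at a common end $o$. Put $r=\lceil\ell/\sqrt k\rceil$. A set with a vertex at distance more than $r$ from $o$ has ratio at most $2\ell^2/r$ at $\rho=r$. Any other set has ratio at most $kr+1$ at $\rho=\ell$. For the set of all vertices within distance $r$ of $o$, every ratio is at least $\min\{\ell^2/(4r),kr\}$. Hence $K=\Theta(\ell\sqrt k)$.
\end{example}

\section{Lower Bounds}\label{sec:lower}

By the $d$-dimensional grid of side $\sigma$ we mean the nearest-neighbor graph on $\{1,\dots,\sigma\}^d$.

\begin{theorem}\label{thm:lower}
For every graph,
\[
m^*\geq\max\left\{\frac{H}{\log(s+1)},\ \frac{K}{2^{16}\log\ell}\right\}.
\]
\end{theorem}

\begin{theorem}\label{thm:gridlower}
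For a grid of dimension $d\geq2$ and side at least $\ell$, and for $b=1$,
\[
m^*=\Omega\big((\ell/s)^2+\ell/\log\ell+\log n\big).
\]
\end{theorem}

As on a path~\cite{colbourn,LGSSM}, we exhibit two nearly equal bursts that no test separates. We look for a vertex $t$ and a burst that saturates every test containing $t$. The difficulty is to connect the saturating vertices cheaply and without passing through $t$.

Fix $m$ tests and a linearly ordered set $A\subseteq V$. Call $t\in A$ \emph{eligible} if every test containing $t$ also contains at least $s$ earlier elements of $A$. At most $sm$ elements are not eligible. For eligible $t$, take from each test $T\ni t$ the last $s$ elements of $T\cap A$ that precede $t$. Let $X_t$ be the set of all elements taken, which we call the \emph{blockers} of $t$.

\begin{lemma}\label{lem:block}
If $t$ is eligible and $X_t\cup\{t\}\subseteq S$, then $S$ and $S\setminus\{t\}$ have the same outcomes. Moreover, if $y:A\to[0,z]$ is nondecreasing, then
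\[
\sum_{t\text{ eligible}}\ \sum_{a\in X_t}\big(y(t)-y(a)\big)\leq s^2mz.
\]
\end{lemma}

\begin{IEEEproof}
A test containing $t$ has outcome $s$ on both sets, and the other tests are not affected by $t$. A test whose elements in $A$ are $a_1<a_2<\cdots$ contributes at most
\[
\sum_{j>s}\sum_{u=1}^{s}\big(y(a_j)-y(a_{j-u})\big)
\]
to the double sum. Each increment $y(a_{i+1})-y(a_i)$ is counted here at most $1+\dots+s\leq s^2$ times.
\end{IEEEproof}

We treat the grid first, since it shows the idea in its simplest form. The comb below is a variant of the strip method for connecting points in a square~\cite{Few}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gridlower}]
Singletons have binary outcomes, so $m^*\geq\log n$. A row of $\lfloor\ell/2\rfloor$ vertices, together with any subset of an adjacent parallel row, is a burst. Hence $m^*\geq\lfloor\ell/2\rfloor/\log(\ell+1)$.

For the remaining term we may assume that $r=\lfloor\ell/4\rfloor\geq1$. Suppose that $m<r^2/(4s^2)$. Take a planar subgrid with rows $0,\dots,r$, each of $r$ vertices. Let $A$ consist of rows $1,\dots,r$, ordered row by row, and let $y$ be the row number. More than $3r^2/4$ vertices are eligible. By Lemma~\ref{lem:block}, one of them satisfies
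\[
\sum_{a\in X_t}\big(y(t)-y(a)\big)\leq\frac{s^2mr}{3r^2/4}<r.
\]
Let $S$ consist of rows $y(t)-1$ and $y(t)$, together with a vertical segment from each blocker outside these rows to row $y(t)-1$. Then $|S|\leq3r\leq\ell$, and both $S$ and $S\setminus\{t\}$ are connected. They have the same outcomes, so $m^*\geq r^2/(4s^2)$.
\end{IEEEproof}

In a general graph, we replace the comb by a forest built from nets at all scales, in the spirit of net-trees~\cite{HM}. The row-by-row order becomes a depth-first order.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
The first bound holds because a test has $s+1$ outcomes. For the second, consider any $m\geq1$ tests with
\begin{equation}\label{eq:fewtests}
m\log\ell\leq2^{-16}K.
\end{equation}
Let $A$ attain $K$, and put $N=|A|$. Taking $\rho=\ell$ in Definition~\ref{def:K} gives $N\geq Ks$.

\emph{Step 1: Nets.} Let $I\geq0$ be the largest integer with $2^I\leq\max\{1,\ell/(4b)\}$. Then
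\begin{equation}\label{eq:I}
I+1\leq\log\ell,\qquad 2^{I+1}-1\leq\frac{\ell}{2},\qquad 2^{I+1}>\frac{\ell}{4b}.
\end{equation}
For $0\leq i\leq I$, let $R_i$ be a maximal subset of $A$ whose points are at pairwise distance at least $2^i$. In particular, $R_0=A$. The balls of radius $\lceil2^{i-1}\rceil\leq\ell/b$ around the points of $R_i$ are disjoint. Since $1/\psi(\rho)\leq(L/\rho)^2+L/\rho$, the choice of $A$ gives
\begin{equation}\label{eq:net}
|R_i|\leq\frac NK\big(4L^24^{-i}+2L2^{-i}\big).
\end{equation}

\emph{Step 2: A forest.} We build rooted forests $F_I\subseteq\dots\subseteq F_0$ in $G$, with $R_i\subseteq F_i$. The forest $F_I$ consists of the roots $\Lambda_I=R_I$. Suppose that $F_{i+1}$ has been built. For each vertex at finite positive distance from $F_{i+1}$, fix a neighbor that is one step closer. Follow these steps from every point of $R_i$ until $F_{i+1}$ is reached. Add the vertices encountered, each with its chosen neighbor as parent, and let $\Lambda_i$ be the set of new vertices. By the maximality of $R_{i+1}$, each of these paths has fewer than $2^{i+1}$ steps.

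The final forest $F=F_0$ contains $A$. Give each root weight $2^{I+1}$ and every other vertex weight $1$, and let $w$ denote total weight. For all $0\leq i\leq I$:
\begin{enumerate}
\item[(a)] $w(\Lambda_i)\leq2^{i+1}|R_i|$;
\item[(b)] the path from any vertex to its root has weight at most $2^{i+1}$ inside $\Lambda_i$.
\end{enumerate}
Such a root path has at most $1+\sum_{i<I}2^{i+1}\leq\ell/2$ vertices, by~\eqref{eq:I}.

\emph{Step 3: Candidate pairs.} Identify $A$ with $\{1,\dots,N\}$ by listing it in preorder, one tree after another. We count a vertex as its own descendant. The descendants in $A$ of any $v\in F$ then form a nonempty interval, whose last element we denote by $e(v)$.

Put $h=8sm$. Call $t$ \emph{good} if it is eligible and $t-a\leq h$ for all $a\in X_t$. Cut $A$ into $\lceil N/h\rceil$ intervals of length at most $h$. An element that is not good is among the first $s$ elements of some test in its own interval. There are at most $sm(N/h+1)\leq N/4$ such elements, by $N\geq Ks$ and~\eqref{eq:fewtests}.

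For good $t$, let $S_t$ be the union of the root paths of $t$ and of its blockers. Let $Y_t$ be the part of $S_t$ outside the root path of $t$. Blockers precede $t$, so none of them is a descendant of $t$. Hence both $S_t$ and $S_t\setminus\{t\}$ are closed under taking parents.

Suppose that $w(Y_t)\leq\ell/4$. Then $|S_t|\leq\ell$, and by~\eqref{eq:I} the set $Y_t$ contains at most $b-1$ roots. Both $S_t$ and $S_t\setminus\{t\}$ are therefore bursts, and Lemma~\ref{lem:block} shows that the tests fail. It remains to find such a $t$.

\emph{Step 4: Averaging.} A vertex $v\in Y_t$ has a descendant $a\in X_t$, and $t$ is not its descendant. Thus
\[
t-h\leq a\leq e(v)<t.
\]
Put $\theta=128s^2m/\ell$. Call $v\in Y_t\cap\Lambda_i$ \emph{near} if $t-e(v)\leq\theta2^i$, and \emph{far} otherwise.

A fixed $v\in\Lambda_i$ is near for at most $\min\{h,\theta2^i\}$ values of $t$. By (a),~\eqref{eq:net},~\eqref{eq:I} and~\eqref{eq:fewtests}, the weight of the near vertices, summed over good $t$, is at most
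\begin{align*}
&\frac NK\sum_{i=0}^{I}\min\{h,\theta2^i\}\big(8L^22^{-i}+4L\big)\\
&\quad\leq\frac{N\log\ell}{K}\big(8L^2\theta+4Lh\big)
=\frac{1056\,N\ell m\log\ell}{K}\leq\frac{N\ell}{32}.
\end{align*}

A far vertex in $\Lambda_i$ lies on the root path of a blocker $a$ with $t-a>\theta2^i$. We charge it to $a$. By (b), the weight charged to $a$ is at most
\[
\sum_{i:\ \theta2^i<t-a}2^{i+1}\leq\frac{4(t-a)}{\theta}.
\]
Lemma~\ref{lem:block} with $y(a)=a$ now bounds the weight of the far vertices, summed over good $t$, by $4s^2mN/\theta=N\ell/32$.

There are at least $3N/4$ good elements, so one of them has $w(Y_t)\leq\ell/12$. This completes the proof.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

Section~\ref{sec:general} shows that, up to polylogarithmic factors, the two obstructions in Theorem~\ref{thm:lower} are the only ones. Section~\ref{sec:grid} removes these factors for one burst in a grid.

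\subsection{The Saturation Model on Arbitrary Graphs}\label{sec:general}

The construction has two parts. The first splits the graph into classes that no burst can meet often. The second tests these classes jointly.

\begin{theorem}\label{thm:main}
For every graph,
\[
m^*=O\big(K\log n\log^2\ell+H\log\ell\big).
\]
Together with Theorem~\ref{thm:lower}, this gives absolute constants $c,C>0$ such that
\[
c\,\frac{K+H}{\log\ell}\leq m^*\leq C\,(K+H)\log n\log^2\ell.
\]
\end{theorem}

\begin{theorem}\label{thm:explicit}
Let $s=1$. For every graph, a scheme with $O(K\log n\log\ell)$ tests can be constructed deterministically and decoded in time polynomial in $n$. Its size is $O(m^*\log n\log^2\ell)$.
\end{theorem}

For instance, on a path with $n\geq\ell^2$ we have $b\leq H=O(b\log n)$. By Example~\ref{ex:growth}, up to $b$ intervals of total length at most $\ell$ then take $b+\ell/s+b\ell/s^2$ tests, within polylogarithmic factors.

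\begin{remark}
Some gap in Theorem~\ref{thm:main} is unavoidable. Let $s=b=1$ and $\ell=\lceil\log n\rceil$. Both the complete graph and the square grid have $K+H=\Theta(\ell^2)$. The former needs $\Omega(\ell^2\log n/\log\ell)$ tests~\cite{DR}, while the latter needs $O(\ell^2)$ by Theorem~\ref{thm:grid} below.
\end{remark}

\begin{remark}\label{rem:thresholds}
Consider a quantizer whose thresholds include $1,\dots,s$ and do not exceed $s'\leq\ell$. Its optimal number of tests lies between the values of $m^*$ for saturation levels $s'$ and $s$. The two core numbers differ by a factor of at most $(s'/s)^2$. Hence Theorems~\ref{thm:main} and~\ref{thm:grid} hold for this quantizer, with constants depending on $s'/s$. This covers every fixed set of thresholds that contains $1$. Without the threshold $1$, singletons cannot be identified at all.
\end{remark}

\subsubsection{The partition and the proof of Theorem~\ref{thm:explicit}}

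Peeling assigns to each vertex a scale at which the remaining graph is sparse around it. We group the vertices by that scale.

\begin{lemma}\label{lem:partition}
In polynomial time, $V$ can be partitioned into sets $V_\rho$, indexed by the powers of two $1\leq\rho\leq\ell$, and each $V_\rho$ into at most $4K\psi(\rho)$ classes, so that every burst has at most $3\ell/\rho$ vertices in each class of $V_\rho$.
\end{lemma}

\begin{IEEEproof}
In the notation of Fact~\ref{fact:peel}, let $V_\rho=\{x_j:\rho\leq\rho_j<2\rho\}$. For $x_j\in V_\rho$,
\[
|A_j\cap B(x_j,\rho)|\leq K\psi(\rho_j)\leq4K\psi(\rho),
\]
and the left side counts $x_j$ itself. We can therefore color $V_\rho$ greedily, in decreasing order of $j$, with at most $4K\psi(\rho)$ colors, so that distinct vertices of one color satisfy $\delta(x,y)\geq\rho$. The classes are the color classes.

If $\rho>\ell/b$, each class has at most one vertex, and the claim holds. Suppose that $\rho\leq\ell/b$, and that a component $S_0$ of a burst contains at least two vertices of a class. From each of them, follow a shortest path in $G[S_0]$ towards another one and keep its first $\lceil\rho/2\rceil$ vertices. These initial segments are disjoint. Thus every component $S_0$ contains at most $\max\{1,2|S_0|/\rho\}$ vertices of the class. The whole burst contains at most $b+2\ell/\rho\leq3\ell/\rho$.
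\end{IEEEproof}

Porat and Rothschild~\cite{PR} construct, in deterministic polynomial time, a $k$-disjunct matrix with $n$ columns and $O(k^2\log n)$ rows. With these tests, any set of at most $k$ positives is recovered by discarding the items that appear in negative tests.

Let $s=1$, so that $\psi(\rho)=(\rho/\ell)^2$ for $\rho\leq\ell$. Use such a matrix on each class of $V_\rho$, with $k=\lfloor3\ell/\rho\rfloor$. This takes $O(K\log n)$ tests for each of the $O(\log\ell)$ scales. Comparison with Theorem~\ref{thm:lower} proves Theorem~\ref{thm:explicit}.

\subsubsection{Proof of Theorem~\ref{thm:main}}

For large $s$, testing each class separately is too costly, because the counting bound would be paid once per class. Pooling all classes uniformly is also unsuitable, because positives from every class could then help to saturate the tests of one vertex. We use groups of classes of all dyadic sizes. A difference of about $g$ vertices will be detected in a group of $g$ classes.

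\begin{lemma}\label{lem:groups}
Let a set of at most $n$ elements be partitioned into $q$ nonempty classes, and let $k\geq s$ be real. Let $\F$ be a family of subsets, each having at most $k$ elements in every class. Then $\F$ can be identified with
\[
O\big(q(k/s)^2\log(2q)\log n+\log|\F|\big)
\]
tests.
\end{lemma}

\begin{IEEEproof}
Add empty classes so that $q$ is a power of two and $q<2n$. For $g=1,2,4,\dots,q$, divide the list of classes into consecutive runs of length $g$. The union of a run is a \emph{$g$-group}. For each $g$-group $Q$, draw $M_g$ independent tests, each containing every element of $Q$ independently with probability $p_g$, where
\begin{align*}
p_g&=s/(250gk),\\
M_g&=\lceil10^5g(k/s)^2\ln n\rceil\quad\text{for }g<q,\\
M_q&=\lceil10^5(q(k/s)^2\ln n+\ln|\F|)\rceil.
\end{align*}
The total number of tests is as claimed.

\emph{Choice of a group.} Let $S\neq S'$ belong to $\F$. Take the largest $g$ for which some $g$-group $Q$ contains at least $g$ elements of $S\triangle S'$. Let $D$ be the restriction of $\mathbf 1_S-\mathbf 1_{S'}$ to $Q$, let $j$ be the size of its support, and let $U=(S\cup S')\cap Q$. Then:
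\begin{itemize}
\item $U\subseteq Q$ contains the support of $D$, and $|U|\leq2gk$;
\item $j\geq g$, and $j<2g$ if $g<q$;
\item if $g=q$, then $D$ is a difference of two members of $\F$.
\end{itemize}
A test $T\subseteq Q$ separates $S$ from $S'$ if $\sum_{x\in T}D(x)\neq0$ and $|T\cap U|\leq s$. We show that, with positive probability, such a test exists for every triple $(Q,D,U)$ with the three listed properties.

\emph{One triple.} Write $p=p_g$, $\pi=\min\{1,jp\}$ and $\mu=M_g\pi$. A test has a nonzero sum whenever it meets the support of $D$ in an odd number of elements. This has probability
\[
\frac{1-(1-2p)^j}{2}\geq\frac{1-e^{-2\pi}}{2}\geq\frac{2\pi}{5}.
\]
Let $E_1$ be the event that at most $\mu/5$ tests of $Q$ have a nonzero sum. The Chernoff bound gives $\Pr(E_1)\leq e^{-\mu/20}$. Note that $E_1$ does not depend on $U$.

Call a test \emph{overloaded} if it meets the support of $D$ and has more than $s$ elements of $U$. Since
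\[
\binom{|U|}{s}p^s\leq\left(\frac{2egkp}{s}\right)^s=\left(\frac{e}{125}\right)^s,
\]
this has probability at most $(e/125)^s$. Choosing an element of the support first also gives the bound $jp(e/125)^s$. The expected number of overloaded tests is thus at most $\mu(e/125)^s$. Let $E_2$ be the event that there are at least $\mu/5$ of them. A binomial variable of mean $\nu\leq z$ is at least $z$ with probability at most $(e\nu/z)^z$. Hence
\[
\Pr(E_2)\leq\big(5e(e/125)^s\big)^{\mu/5}\leq e^{-s\mu/5}.
\]
If neither event occurs, the required test exists.

\emph{All triples.} Fix $Q$ and $j$. Since $\pi\geq gp$,
\[
s\mu\geq400gk\ln n,\qquad\text{and so}\qquad\mu\geq400\ln n.
\]
The number of sets $U$ is therefore at most $(n+1)^{2gk}\leq e^{s\mu/100}$.

The number of vectors $D$ is at most $e^{\mu/200}$. Indeed, if $jp\leq1$, there are at most $(2n)^j\leq n^{2j}$ of them, and $\mu\geq400j\ln n$. If $jp>1$, then $j>2g$, so $g=q$. In that case there are at most $|\F|^2$ of them, and $\mu\geq10^5\ln|\F|$.

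The probability of a failure for this $Q$ and $j$ is consequently at most
\[
e^{\mu/200}\big(e^{-\mu/20}+e^{s\mu/100-s\mu/5}\big)\leq2e^{-\mu/40}\leq2n^{-10}.
\]
There are at most $4n^2$ pairs $(Q,j)$, and $8n^{-8}<1$.
\end{IEEEproof}

To prove Theorem~\ref{thm:main}, we apply Lemma~\ref{lem:groups} to each nonempty $V_\rho$. The family $\F$ consists of the intersections of bursts with $V_\rho$, so $\log|\F|\leq H$.
\begin{enumerate}
\item For $\rho\leq L$, use the classes of Lemma~\ref{lem:partition} and $k=3\ell/\rho\geq s$. Then $q\leq4K(\rho/L)^2$, so $q(k/s)^2\leq36K$.
\item For $\rho>L$, merge these classes $\lceil\rho/L\rceil\leq2\rho/L$ at a time. We may then take $k=6s$, and $q\leq4K+1$.
\end{enumerate}
In both cases $q\leq4K+1$, and the number of tests is
\[
O\big((K+1)\log(2K+2)\log n+H\big).
\]
Since $K\leq\ell^2$ and $H\geq\log n$, this is $O(K\log\ell\log n+H)$. The tests determine $S\cap V_\rho$ for every burst $S$. Summing over the $O(\log\ell)$ scales completes the proof.

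\begin{remark}
With $q=1$, Lemma~\ref{lem:groups} identifies any $\ell$ unstructured positives with $O(((\ell/s)^2+\ell)\log n)$ tests. A lower bound of order $\ell^2\log_\ell n/\log^3s$ is announced without proof in~\cite{CGM}. That bound cannot extend to $s$ growing polynomially in $\ell$, as the unquantized case $s=\ell$ already indicates.
\end{remark}

\subsection{The Saturation Model on Grids}\label{sec:grid}

\begin{theorem}\label{thm:grid}
For a grid of dimension $d\geq2$ and side at least $\ell$, for $b=1$ and for all $1\leq s\leq\ell$,
\[
m^*=\Theta\big((\ell/s)^2+\ell/\log\ell+\log n\big).
\]
The constants depend only on $d$.
\end{theorem}

In particular, raising the saturation level beyond $\sqrt{\ell\log\ell}$ saves at most a constant factor.

The scheme follows the sketch-and-refine plan of~\cite{colbourn,LGSSM}. Its refinement stage starts from the Kautz--Singleton pools~\cite{KS}. As in~\cite{CGM}, the distance of the underlying code limits the number of saturated pools. Within the pools we use random weighings in the manner of Erd\H{o}s and R\'enyi~\cite{ER}.

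\begin{lemma}\label{lem:refine}
Fix $c\geq1$. Let $|W|\leq\ell^c$, and let $\F$ be a family of at most $e^{c\ell}$ subsets of $W$, each of size at most $\ell$. Then $\F$ can be identified with $O((\ell/s)^2+\ell/\log\ell)$ tests, where the constant depends only on $c$.
\end{lemma}

\begin{IEEEproof}
We may assume that $\ell$ is large in terms of $c$, since otherwise individual testing suffices. Let $\Delta=\lceil3c\rceil$, and choose a prime $q\in[q_0,2q_0]$, where
\[
q_0=8\Delta\max\big\{\ell/s,\sqrt{\ell/\ln\ell}\big\}.
\]
Then $q\geq\ell^{1/3}$ and $|W|\leq q^\Delta$. Assign to the elements $x\in W$ distinct polynomials $f_x$ over $\mathbb F_q$ of degree at most $\Delta$. The $q^2$ \emph{pools} are the sets $\{x:f_x(u)=v\}$, for $u,v\in\mathbb F_q$. Every element lies in $q$ pools, and two elements share at most $\Delta$ pools. We test every pool, and also $96\Delta$ independent uniformly random subsets of every pool. This makes $O(q^2)$ tests.

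Fix $S\neq S'$ in $\F$, and put $U=S\cup S'$, $X=S\triangle S'$, $j=|X|$ and $D=\mathbf 1_S-\mathbf 1_{S'}$. The \emph{load} of a pool $P$ is $|P\cap X|$. Call $P$ \emph{useful} if
\[
|P\cap U|\leq s\quad\text{and}\quad\frac{j}{4q}\leq|P\cap X|\leq1+\frac{4\Delta j}{q}.
\]
Consider the $jq$ pairs $(x,P)$ with $x\in X\cap P$. For each $x\in X$, at most $2\Delta\ell/s\leq q/4$ of its pools contain $s$ or more other elements of $U$. At most $q/4$ of its pools contain more than $4\Delta j/q$ other elements of $X$. Finally, pools of load below $j/(4q)$ account for at most $jq/4$ pairs in total. Hence at least $jq/4$ pairs involve useful pools.

A subset of a useful pool separates $S$ from $S'$ whenever $D$ has a nonzero sum on it. If $j<q/(4\Delta)$, a useful pool has load one, so the pool itself separates them. Otherwise useful pools have load at most $8\Delta j/q$, and there are at least $q^2/(32\Delta)$ of them. They supply at least $3q^2$ random tests. In a pool of load $\lambda\geq1$, the sum of $D$ on a random subset is a shifted binomial variable. It vanishes with probability at most $\min\{1/2,\lambda^{-1/2}\}$. We distinguish two ranges of $j$.
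\begin{enumerate}
\item Let $j\leq q^{3/2}$. We take a union bound over all vectors in $\{0,\pm1\}^W$ with support of size at most $q^{3/2}$, and over all sets of at least $q^2/(32\Delta)$ pools that each meet the support. For large $\ell$, there are at most
\[
(2|W|+1)^{q^{3/2}}2^{q^2}\leq2^{2q^2}
\]
choices. For each choice, all the random sums vanish with probability at most $2^{-3q^2}$. The total probability of a failure is at most $2^{-q^2}$.
\item Let $j>q^{3/2}$. Useful pools have load at least $\sqrt q/4$. For large $\ell$, a fixed pair $S,S'$ is left unseparated with probability at most
\[
(2q^{-1/4})^{3q^2}\leq q^{-q^2/2}\leq e^{-30c\ell}.
\]
There are at most $e^{2c\ell}$ pairs.
\end{enumerate}
Thus, with positive probability, all pairs are separated.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:grid}]
The lower bound is Theorem~\ref{thm:gridlower}.

\emph{Sketch.} Along each axis, cut the grid into consecutive slabs of width $\ell$, the last possibly narrower, and number them $1,2,\dots$. A burst meets at most two slabs, and these are consecutive. It therefore meets at most one slab of each parity. For each parity and each bit position, test the union of the slabs of that parity whose number has a $1$ in that position. The nonzero outcomes reveal exactly which slabs are met. Over all axes this takes $O(\log n)$ tests. Two bursts with the same sketch outcomes lie in a common box of side at most $2\ell$.

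\emph{Refinement.} Reduce all coordinates modulo $2\ell$. This map to $W=\mathbb Z_{2\ell}^d$ is injective on every box of side at most $2\ell$. Let $\F$ be the family of images of bursts. A nonempty burst is the vertex set of a walk with $2\ell$ steps, pauses allowed, obtained by traversing a spanning tree. Hence
\[
|W|\leq\ell^{2d},\qquad|\F|\leq1+|W|(2d+1)^{2\ell}.
\]
Lemma~\ref{lem:refine} applies with $c$ depending only on $d$. Use the preimages of its tests in the grid. The outcomes of a burst on these tests equal the outcomes of its image. Distinct bursts with the same sketch outcomes have distinct images, so they are separated.
\end{IEEEproof}

\end{document}
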